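\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[title]{appendix}
\usepackage[round,comma]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\EN}{\mathrm{E}_N}
\newcommand{\CovN}{\mathrm{Cov}_N}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title{\bf A Short Proof of Asymptotic Normality in Panel Data with a Continuous Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the asymptotic normality theorems of Xiao and Wu (2025) for aggregate causal effects in two-way fixed effects models with a continuous treatment. The error of the plug-in estimator is written exactly as a random coefficient vector times one average of independent mean-zero vectors. The law of large numbers determines the limiting coefficients, and a single scalar central limit theorem finishes the proof. The argument treats the generalized method of moments (GMM) and least squares together, needs no limit distribution for any intermediate statistic, and returns the original variance formulas under slightly weaker regularity conditions. We also derive the moment conditions from the potential outcome models, making explicit the consistency convention on which that derivation rests.
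\end{abstract}

\section{Introduction}

The causal interpretation of panel regressions has been reexamined intensively in recent years. When treatment effects are heterogeneous, a two-way fixed effects (TWFE) coefficient need not be a meaningful average of them \citep{dcdh}. For continuous treatments, \citet{cgs} and \citet{kv} therefore study averages of marginal responses directly.

\citet{xw}, building on \citet{sobel}, let a continuous treatment vary freely over time and let outcomes depend on its history. They estimate a fixed effects regression by GMM or least squares and combine the coefficients with sample moments to estimate aggregate effects. Their main results, Theorems 1 and 2, say that these plug-in estimators are asymptotically normal. \citet{wsx} treat a nonparametric version of the problem with different, cross-fitted estimators.

Two features keep these theorems from being immediate. Removing the time effects makes the observations dependent across units, and the same sample supplies both the coefficients and the moments with which they are combined. Xiao and Wu deal with this through four successive limit laws for each estimator. The textbook treatments of two-step estimators \citep{nm,wooldridge} offer two other routes. One can linearize the coefficient estimator, find its joint limit with the sample moments, and apply the delta method. Or one can stack all the estimating equations and invoke a general GMM theorem.

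Our starting point is that the estimator would have no error at all if three sample averages were exactly zero. This suggests that its error is a linear combination of them, and indeed
\[
\widehat{CE}-CE=\hat c'\,\frac1N\sum_{i=1}^N\zeta_i ,
\]
where the $\zeta_i$ are i.i.d.\ with mean zero. All the dependence across units and all the nonlinearity are contained in $\hat c$, for which a probability limit is enough.

We make two contributions. First, we use this identity to prove both theorems at once. Its ingredients are classical: the sampling-error formula for linear GMM \citep[Chapter 3]{hayashi} and Carath\'eodory's description of the derivative as a continuous slope \citep{kuhn,ad}. The simplification comes from multiplying them out before taking any distributional limit. Second, we include the identification step, for which Xiao and Wu rely on \citet{sobel}. It is the familiar sequential argument going back to \citet{robins}, written with the care that \citet{gr} showed continuous treatments require.

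Section 2 sets out the model and Section 3 the estimators. Section 4 states the theorem, and Section 5 applies it to a leading specification. Section 6 compares the proofs and Section 7 concludes. The proofs are in Appendix A. Appendices B and C comment on the consistency convention and on dynamic models.

\section{Model setup}

\subsection{Basic framework with a continuous treatment}

The framework is that of \citet{xw}. We observe outcomes $Y_{it}$, treatments $D_{it}\in[0,d^\dagger]$ and covariates $X_{it}$ for units $i=1,\dots,N$ and periods $t=1,\dots,T$. Here $T$ is fixed and $N\to\infty$. An overline denotes a history, as in $\overline D_{it}=(D_{i1},\dots,D_{it})$, and the potential outcome under the history $\overline d_t$ is $Y_{it}(\overline d_t)$. The unit and time effects are $U_i$ and $V_t$. We abbreviate
\[
F_{it}=(\overline X_{it},\overline V_t,U_i).
\]

\subsection{Models for potential outcomes}

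Let $Z_{it}$ be a subvector of $X_{it}$, let $m$ be a known vector of functions, and write
\[
Y_{it}(\overline d_t)=\beta'X_{it}+\tau'm(\overline d_t,Z_{it})+U_i+V_t+\varepsilon_{it}(\overline d_t),
\qquad \phi=(\beta',\tau')'.
\]
The two fixed effects causal models impose sequential and strict mean independence, respectively. For all $t$ and $\overline d_t$,
\[
\text{FEC-SEI:}\quad \E[\varepsilon_{it}(\overline d_t)\mid F_{it}]=0,
\qquad
\text{FEC-STI:}\quad \E[\varepsilon_{it}(\overline d_t)\mid F_{iT}]=0.
\]

\subsection{Causal estimands}

The leading estimands are the average causal response $ACR_t(\overline d_t)=\partial\E[Y_{it}(\overline d_t)]/\partial d_t$, its mean $ACRW_t=\E[ACR_t(\overline D_{it})]$, and the time average $ACRW^*$ of these means. The theorems of Xiao and Wu concern estimands written as
\[
CE=f(\phi,q),\qquad q=\E[Q_i],
\]
where $f$ is known and $Q_i$ is a vector of functions of the treatments and covariates of unit $i$. We allow any measurable $f$ that is differentiable at $(\phi,q)$, and we partition its gradient there as $\nabla_f=(a',b')'$.

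\subsection{Identifying assumptions}

The first sequential conditional independence assumption, SCIA-I, is that for every $s$ and $\overline d_T$,
\begin{equation}\label{scia1}
\big(\{X_{ij},V_j\}_{j>s},\ \{Y_{ij}(\overline d_j)\}_{j\ge s}\big)\perp D_{is}
\ \big|\ F_{is},\ \overline D_{i,s-1}=\overline d_{s-1}.
\end{equation}
SCIA-II requires in addition that for $t<T$,
\begin{equation}\label{scia2}
Y_{it}(\overline d_t)\perp(D_{i,t+1},\dots,D_{iT})\ \big|\ F_{iT},\ \overline D_{it}=\overline d_t .
\end{equation}

Potential and observed outcomes are linked by the usual consistency convention: a treatment that has been conditioned on may be substituted for the corresponding dose. Xiao and Wu use this without comment in their Section 2.5. Since the conditioning events have probability zero, we spell it out. Put
\[
\overline d_t^{[s]}=(D_{i1},\dots,D_{is},d_{s+1},\dots,d_t),\qquad 0\le s\le t.
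\]
\begin{itemize}
\item[(C1)] $Y_{it}=Y_{it}(\overline D_{it})$, and a statement about $\overline d_t$ given $\overline D_{is}=\overline d_s$ means the same statement about $\overline d_t^{[s]}$ given $\overline D_{is}$.
\item[(C2)] Let $1\le s\le t\le r\le T$. If $\E[\varepsilon_{it}(\overline d_t^{[s-1]})\mid F_{ir},\overline D_{is}]=0$ for all $\overline d_t$, then this remains true when $d_s$ is replaced by $D_{is}$.
\end{itemize}
Both are maintained throughout. Appendix B gives a simple sufficient condition for (C2) and shows that identification can fail without it, so that any proof needs a convention of this kind.

\begin{lemma}\label{lem}
Let $\varepsilon_{it}=\varepsilon_{it}(\overline D_{it})$.
\begin{itemize}
\item[(I)] Under FEC-SEI and SCIA-I, $\E[\varepsilon_{it}\mid F_{it},\overline D_{it}]=0$.
\item[(II)] Under FEC-STI and SCIA-II, $\E[\varepsilon_{it}\mid F_{iT},\overline D_{iT}]=0$.
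\end{itemize}
\end{lemma}
We refer to these two settings as Case I and Case II.

\section{Estimation of aggregate treatment effects}

Stack the $T$ equations of unit $i$, whose regressors are $(X_{it}',m(\overline D_{it},Z_{it})')$. Remove $U_i$ by taking first differences in Case I and deviations from the time mean in Case II. Either way the result has the form
\begin{equation}\label{model}
y_i=R_i\phi+v+e_i ,
\end{equation}
where $y_i$, $R_i$, $v$ and $e_i$ are the transformed outcomes, regressors, time effects and errors. The vector $v$ is common to all units.

In Case I the instruments are of the type used by \citet{ab}: $W_i$ is block diagonal, with the block $(\overline X_{i,t-1}',\overline D_{i,t-1}')$ in the row for period $t=2,\dots,T$. By Lemma \ref{lem}, both $\varepsilon_{it}$ and $\varepsilon_{i,t-1}$ have mean zero given this block. In Case II we take $W_i=R_i$, and every $\varepsilon_{it}$ has mean zero given $W_i$. So in both cases, provided $W_i'e_i$ is integrable,
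\begin{equation}\label{moments}
\E[e_i]=0,\qquad \E[W_i'e_i]=0.
\end{equation}

Write $\EN$ for the average over $i=1,\dots,N$, and put
\[
\CovN(W,z)=\EN[W'z]-\EN[W]'\,\EN[z].
\]
This is the average of $W_i'z_i$ after either factor, or both, has been demeaned across units. Given a weighting matrix $\widehat\Omega$, define
\[
\widehat G=\CovN(W,R),\qquad
\widehat A=(\widehat G'\widehat\Omega\widehat G)^{-1}\widehat G'\widehat\Omega,\qquad
\hat\phi=\widehat A\,\CovN(W,y),
\]
with $\widehat A=0$ if the inverse does not exist. In Case I, with a fixed weight $\widehat\Omega=\Omega$, this is the GMM estimator $\widehat\phi^G$ of Xiao and Wu. In Case II we set $\widehat\Omega=\Omega=I$. Then $\widehat A=\widehat G^{-1}$, and $\hat\phi$ is their TWFE estimator $\widehat\phi^O$. The plug-in estimator is
\[
\widehat{CE}=f(\hat\phi,\hat q),\qquad \hat q=\EN[Q].
\]

\section{Asymptotic theory}

We use the following regularity conditions.
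\begin{itemize}
\item[(R1)] The $(W_i,R_i,e_i,Q_i)$ are i.i.d.
\item[(R2)] $W_i$, $R_i$ and $W_i'R_i$ are integrable, and $W_i'e_i$, $e_i$ and $Q_i$ are square integrable.
\item[(R3)] $\widehat\Omega\pto\Omega$ and $G'\Omega G$ is invertible, where $G=\E[W_i'R_i]-\E[W_i]'\E[R_i]$.
\end{itemize}
These ask no more than the original theorems do. Condition (R1) is random sampling in the form used in the central limit step of Xiao and Wu. When the time effects are constants, it follows from i.i.d.\ observations by \eqref{model}. Condition (R2) and the invertibility in (R3) are needed for their variance formula to be defined.

To state that formula, put $A=(G'\Omega G)^{-1}G'\Omega$ and
\[
\xi_i=\big((W_i'e_i)',\ \mathrm{Vec}(W_i')',\ e_i',\ Q_i'\big)',\qquad
\Sigma=\Var(\xi_i),\qquad
H=\begin{bmatrix}A&0\\0&I\end{bmatrix}.
\]
Let $B$ be the Jacobian at $\E[\xi_i]$ of the map $(w,x,y,z)\mapsto(w-\mathrm{Mat}(x)y,\ z)$, where $\mathrm{Mat}$ is the inverse of $\mathrm{Vec}$.

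\begin{theorem}\label{thm}
In Case I or Case II, under (R1)--(R3),
\[
\sqrt N(\widehat{CE}-CE)=\frac1{\sqrt N}\sum_{i=1}^N\psi_i+o_p(1)\dto N\big(0,\E[\psi_i^2]\big),
\]
where
\[
\psi_i=a'A\,(W_i-\E[W_i])'e_i+b'(Q_i-q).
\]
Whenever $\Sigma$ is finite,
\begin{equation}\label{sandwich}
\E[\psi_i^2]=\nabla_f'HB\Sigma B'H'\nabla_f .
\end{equation}
The same conclusions hold in any model satisfying \eqref{model}, \eqref{moments} and (R1)--(R3).
\end{theorem}

Case I is Theorem 1 of \citet{xw}. Case II is their Theorem 2, where $G,H,B,\Sigma$ are called $\mathbf U,\mathbf J,\mathbf C,\boldsymbol\Xi$. Their proofs also start from \eqref{model} and \eqref{moments}, so the last sentence of the theorem covers their results however one chooses to formalize consistency.

The statement is slightly more general than theirs. The weighting matrix may be estimated, $W_i$ itself need not have second moments, and $B\Sigma B'$ need not be positive definite. If $\E[\psi_i^2]=0$, the limit is the point mass at zero.

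\section{An application}

Consider the specification $\tau'm=\tau_1d_t+\tau_2d_t^2+\tau_3d_tZ_{it}$, the main example of Xiao and Wu. Here
\[
ACRW_t=\phi'q\qquad\text{with}\qquad Q_i=(0',1,2D_{it},Z_{it})',
\]
and averaging $Q_i$ over $t$ gives $ACRW^*$. For such estimands the proof needs no calculus, since
\[
\widehat{CE}-CE=\hat q'\widehat A\,\CovN(W,e)+\phi'(\hat q-q).
\]
The corresponding influence function is
\[
\psi_i=q'A(W_i-\E[W_i])'e_i+\phi'(Q_i-q).
\]

In Case II the first term has mean zero given $(F_{iT},\overline D_{iT})$, and the second is a function of these variables. The two are therefore uncorrelated, and for $ACRW_t$ the formula \eqref{sandwich} reduces to
\[
\Var\big(q'A(W_i-\E[W_i])'e_i\big)+\Var\big(2\tau_2D_{it}+\tau_3Z_{it}\big).
\]
The first part is due to estimating the coefficients, and the second to variation in the marginal response across units. In Case I a covariance term can remain, because later treatments may react to earlier errors.

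\section{Discussions}

The proof in Appendix A is shorter than the existing ones in three respects.

First, it has no intermediate limit laws. For each estimator, Xiao and Wu obtain normal limits for the mean of $\xi_i$, then for the demeaned moments, then for $(\hat\phi,\hat q)$, and finally for $\widehat{CE}$. This takes a multivariate central limit theorem, two applications of the delta method, and a block-matrix Slutsky argument. We establish one limit law, for a scalar, and it serves both estimators.

Second, the demeaning needs no analysis of its own. The textbook linearization approximates three times: it replaces demeaned moments by independent ones, replaces $\widehat A$ by $A$, and linearizes $f$. In our identity $\EN[W]$, $\widehat A$ and the slope of $f$ are all parts of one coefficient vector, and the only approximation is to replace that vector by its limit. This also explains why the $\mathrm{Vec}(W_i')$ block of $\Sigma$ contributes nothing to \eqref{sandwich}.

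Third, no general estimation theory is invoked. The stacked-moment route \citep[Section 6]{nm} is brief only because it cites consistency and asymptotic normality theorems for nonlinear GMM, which rest on uniform laws of large numbers. We use the ordinary law of large numbers, the Lindeberg--L\'evy theorem and the elementary rules for stochastic limits. We do use the definition of a derivative, as does the usual proof of the delta method \citep[Theorem 3.1]{vdv}, but only to write an identity.

\section{Conclusion}

For the GMM and TWFE plug-in estimators of \citet{xw}, the estimation error is an exact linear combination of three mean-zero sample averages, with coefficients that converge in probability. Asymptotic normality, the influence function and the original variance formulas all follow from this fact.

\begin{appendices}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem}}

Fix $t$, and put $r=t$ in Case I and $r=T$ in Case II. We show by induction on $s=0,\dots,t$ that
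\[
\E[\varepsilon_{it}(\overline d_t^{[s]})\mid F_{ir},\overline D_{is}]=0\qquad\text{for all }\overline d_t .
\]
For $s=0$ this is the model. For $s\ge1$, apply to \eqref{scia1} the rule that $(K,L)\perp D\mid M$ implies $K\perp D\mid(L,M)$ \citep{dawid}. This gives
\[
Y_{it}(\overline d_t^{[s-1]})\perp D_{is}\mid F_{ir},\overline D_{i,s-1}.
\]
The same holds for $\varepsilon_{it}(\overline d_t^{[s-1]})$, which differs from this outcome by a function of the conditioning variables. So $D_{is}$ can be added to the conditioning set in the statement for $s-1$, and (C2) gives the statement for $s$.

Taking $s=t$ proves (I). In Case II it gives $\E[\varepsilon_{it}\mid F_{iT},\overline D_{it}]=0$, and \eqref{scia2} lets us add the later treatments to the conditioning set. Q.E.D.

\subsection{Proof of Theorem \ref{thm}}

\textbf{The identity.} By the law of large numbers, $\widehat G\pto G$. Hence $\widehat A\pto A$, and $\widehat A\widehat G=I$ on an event whose probability tends to one. We work on that event. The map $\CovN(W,\cdot)$ is linear and annihilates the common vector $v$, so \eqref{model} gives
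\begin{equation}\label{phi}
\hat\phi-\phi=\widehat A\big(\EN[W'e]-\EN[W]'\,\EN[e]\big).
\end{equation}
In particular, $(\hat\phi,\hat q)\pto x_0=(\phi,q)$ by \eqref{moments} and the law of large numbers.

Since $f$ is differentiable at $x_0$, we have $f(x)-f(x_0)=\kappa(x)'(x-x_0)$ with $\kappa$ continuous at $x_0$ and $\kappa(x_0)=\nabla_f$. Explicitly, for $x\ne x_0$ take
\[
\kappa(x)=\nabla_f+\frac{f(x)-f(x_0)-\nabla_f'(x-x_0)}{\|x-x_0\|^2}\,(x-x_0).
\]
Write $\kappa(\hat\phi,\hat q)=(\hat a',\hat b')'$. Then $\widehat{CE}-CE=\hat a'(\hat\phi-\phi)+\hat b'(\hat q-q)$, and by \eqref{phi},
\[
\widehat{CE}-CE=
\underbrace{\big(\hat a'\widehat A,\ \ -\hat a'\widehat A\,\EN[W]',\ \ \hat b'\big)}_{\hat c'}\ \EN[\zeta],
\qquad
\zeta_i=\begin{pmatrix}W_i'e_i\\ e_i\\ Q_i-q\end{pmatrix}.
\]

\textbf{The limit.} We have $\hat c'\pto c'=(a'A,\ -a'A\,\E[W_i]',\ b')$, and $c'\zeta_i=\psi_i$. The $\zeta_i$ are i.i.d.\ with mean zero, so $\E\|\sqrt N\,\EN[\zeta]\|^2=\E\|\zeta_i\|^2<\infty$. Thus $(\hat c-c)'\sqrt N\,\EN[\zeta]\pto0$, and
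\[
\sqrt N(\widehat{CE}-CE)=\sqrt N\,\EN[\psi]+o_p(1)\dto N\big(0,\E[\psi_i^2]\big)
\]
by the Lindeberg--L\'evy theorem.

\textbf{The variance in the original notation.} Since $\E[e_i]=0$,
\[
B=\begin{bmatrix}I&0&-\E[W_i]'&0\\0&0&0&I\end{bmatrix}.
\]
Hence $\nabla_f'HB\,\xi_i=\psi_i+b'q$, and taking variances gives \eqref{sandwich}. Q.E.D.

\section{Validating the consistency convention}

This appendix is not used in the proofs above.

\textbf{A sufficient condition.} Suppose that $\varepsilon_{it}(\overline d_t)$ is continuous in $\overline d_t$ and that $\E\sup_{\overline d_t}|\varepsilon_{it}(\overline d_t)|<\infty$. This includes errors that do not depend on the dose. Then (C2) holds. Indeed, $D^{(n)}=\lfloor nD_{is}\rfloor/n$ is a function of $D_{is}$ with finitely many values. Under the hypothesis of (C2), the finite sum
\[
\sum_k 1\{D^{(n)}=k/n\}\,\varepsilon_{it}(\overline D_{i,s-1},k/n,d_{s+1},\dots,d_t)
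\]
therefore has mean zero given $(F_{ir},\overline D_{is})$. By dominated convergence it tends to $\varepsilon_{it}(\overline d_t^{[s]})$ in $L^1$.

\textbf{Why a convention is needed.} The following example illustrates the null-set problem studied by \citet{gr}. Take $T=2$, no covariates, $U_i=V_t=0$ and $m=d_t$. Let $D_{i1},D_{i2}$ be uniform on $[0,1]$ and $\eta_{i1},\eta_{i2}$ standard normal, all independent. Set
\[
Y_{it}(\overline d_t)=\eta_{it}+d_t\,1\{d_t=D_{it}\}.
\]
For $s<t$ and fixed $\overline d_t$, we have $Y_{it}(\overline d_t^{[s]})=\eta_{it}$ almost surely. Hence both causal models hold with $\tau=0$, and \eqref{scia1} holds in the sense of (C1). The observed outcome is $Y_{it}=D_{it}+\eta_{it}$, so \eqref{scia2} holds as well. Here $G=-1/12$ in Case I and $G=1/12$ in Case II. Both estimators converge to $1$, although every average causal response is $0$.

\section{Results for dynamic panel data models}

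In their Appendix D, \citet{xw} add $Y_{i,t-1}$ to the regressors and $\overline Y_{i,t-2}$ to the instruments for the differenced equations $t=3,\dots,T$. Their models for the observed data require
\[
\E[\varepsilon_{it}\mid\overline Y_{i,t-1},F_{ir},\overline D_{ir}]=0,
\]
with $r=t$ or $r=T$. In either case, both $\varepsilon_{it}$ and $\varepsilon_{i,t-1}$ have mean zero given the instruments they use for period $t$. Thus \eqref{model} and \eqref{moments} hold, and under (R1)--(R3) the last sentence of Theorem \ref{thm} gives the limit law in their Theorem S.1. For this extension we take the observed-data restrictions as given and do not derive them from dynamic potential outcome models.

\end{appendices}
\end{document}
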